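# Lattice grammars over groups: separating subgroups, and a Muller–Schupp theorem for quasiconvex categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark's lattice grammars take their categories from the contexts of a language and intersect the predictions of all bracketings of a string. We ask what the existence of such a grammar implies for a language defined by a finitely generated group $G$. Clark's own context sensitive example is of this kind. Our first theorem assumes a chain condition: every set of contexts can be replaced by a finite subset. If the language is not regular and has a lattice grammar, then $G$ has a subgroup of codimension one, and so does not have Kazhdan's property (T). Our second theorem assumes that $G$ is infinite and hyperbolic, and concerns marked unions of membership problems for quasiconvex subgroups. Some non-regular language of this form has a lattice grammar if and only if $G$ acts properly and cocompactly on a CAT(0) cube complex. In this setting, cube complexes are to lattice grammars what trees are to context free grammars.

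## 1 Introduction

What must be true of a language if its own contexts suffice to parse it? Clark [1] proposed a grammar that is determined by a language and a finite set of contexts, so that it can be inferred from data. He showed that the resulting class $\mathcal L$ goes beyond the context free languages, and observed that its derivations need not be trees. What kind of structure replaces the tree was left open. The question matters for learning, since it asks what a learner assumes about its target when it adopts these grammars.

For context free grammars, a classical answer uses groups. The word problem of a group is the set of strings of generators that multiply to the identity. Muller and Schupp [2], together with Dunwoody's accessibility theorem, showed that it is context free exactly when the group acts properly and cocompactly on a tree. Groups make a good test because their languages come with no built-in bracketing. The test has since been applied to subgroup membership [3], to intersections of context free languages [4], and to multiple context free grammars [5, 6].

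The context sensitive example in [1] is already a language over a group. It consists of MIX, which is the word problem of $\mathbb Z^2$, and the membership problems of two subgroups, each with its own end marker. The extra sentences supply the contexts that the grammar needs. One might expect some such repair to work for any group with an easy word problem. We show that, for two broad kinds of repair, success depends on the geometry of the group.

This paper contributes:

1. A proof that, under a chain condition on concepts, a non-regular language in $\mathcal L$ over a group forces some subgroup to separate that group (Theorem 1). The categories need not be subgroups or cosets.
2. A characterisation of the infinite hyperbolic groups that carry a non-regular language in $\mathcal L$ defined by quasiconvex subgroups. They are those that act properly and cocompactly on a CAT(0) cube complex (Theorem 2).

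Our contribution in both cases is the passage from the grammar to the geometry. The opposite direction of Theorem 2 is an easier construction, included to make the characterisation self-contained.

## 2 Lattice grammars

We recall the definitions of [1], identifying a concept with its set of strings. Let $L\subseteq\Delta^*$. A context $f=(l,r)$ accepts the set $f'=\{w\mid lwr\in L\}$, and a *concept* is an intersection of such sets.

Fix a finite set $F$ of contexts containing $(\lambda,\lambda)$, where $\lambda$ is the empty string. Let $\mathrm{cl}(S)$ be the intersection of those $f'$, with $f\in F$, that contain $S$. Put $\phi(w)=\mathrm{cl}(\{w\})$ if $|w|\le1$, and otherwise

$$\phi(w)=\bigcap_{uv=w,\ u,v\neq\lambda}\mathrm{cl}\big(\phi(u)\phi(v)\big).$$

We always have $w\in\phi(w)$.

**Definition 1.** *$L\in\mathcal L$ if there is a finite $F$ such that $\phi(w)\subseteq L$ for every $w\in L$.*

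## 3 Languages over a group

Let $\Sigma$ be finite and let $\pi:\Sigma^*\to G$ be a homomorphism onto a group.

**Definition 2.** *For $P_1,\dots,P_k\subseteq G$ and distinct new letters $t_1,\dots,t_k$, put*
$$L(P_1,\dots,P_k)=\bigcup_m\pi^{-1}(P_m)\,t_m.$$
*We also allow the unmarked case $k=1$, $t_1=\lambda$. These are the languages over $G$.*

Every language whose syntactic monoid is a group is an unmarked language over that group.

*Example 1.* Take $\pi(w)=(|w|_a-|w|_b,\ |w|_a-|w|_c)\in\mathbb Z^2$, and let the $P_m$ be the two axes and the origin. This is Example 2 of [1].

A context that accepts a string of $\Sigma^*$ has the form $(l,rt_m)$ with $l,r\in\Sigma^*$. It accepts exactly the strings with value in $\pi(l)^{-1}P_m\pi(r)^{-1}$. We call the sets $aP_mb$, for $a,b\in G$, the *features*.

It is convenient to parse inside $G$. Let $\mathcal X$ be a finite family of features and $w\in\Sigma^+$. Define $\psi(w)\subseteq G$ to be the intersection of the *conjuncts* of $w$, or $G$ if there are none. Here $X\in\mathcal X$ is a conjunct of $w$ if

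- $|w|=1$ and $\pi(w)\in X$, or
- $w=uv$ with $u,v\ne\lambda$ and $\psi(u)\psi(v)\subseteq X$.

Then $\pi(w)\in\psi(w)$, and $\psi$ takes finitely many values. Call $\mathcal X$ *adequate* if $\pi(w)\in P_m$ always implies $\psi(w)\subseteq P_m$.

**Lemma 1.** *Let $L=L(P_1,\dots,P_k)$.*

1. *If $L\in\mathcal L$, there is an adequate family containing every $P_m$.*
2. *Suppose that $L$ is marked, the $P_m$ are subgroups, and one of them is $G$. If there is an adequate family, then $L\in\mathcal L$.*

*Proof.* (1) For $l,r\in\Sigma^*$, put $\pi(l)^{-1}P_m\pi(r)^{-1}$ in $\mathcal X$ when $(l,rt_m)\in F$. Also put in every $\pi(l)^{-1}P_m$ with $(l,\lambda)\in F$. We show by induction on $|w|$ that

$$\pi^{-1}(\psi(w))\subseteq\phi(w),\qquad \pi^{-1}(\psi(w))\,t_m\subseteq\phi(wt_m).$$

The first inclusion is clear for letters. If $w=uv$ and $\phi(u)\phi(v)\subseteq f'$ with $f\in F$, then by induction the feature of $f$ contains $\psi(u)\psi(v)$. It is therefore a conjunct of $w$, as required.

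The second inclusion needs an argument only in the marked case. Suppose that $w=uv$, $u\neq\lambda$ and $\phi(u)\phi(vt_m)\subseteq f'$. Then $f=(l,\lambda)$ with $l\in\Sigma^*$. If $v\ne\lambda$, induction shows that $\pi(l)^{-1}P_m$ is a conjunct of $w$. If $v=\lambda$, we use the first inclusion. In both cases $\pi^{-1}(\psi(w))t_m\subseteq f'$. The second inclusion gives adequacy.

(2) Let $F$ contain $(\lambda,\lambda)$, a context for the feature $G$, and a context for each member of $\mathcal X$. Whenever $P_m\not\subseteq P_j$, add a context $(l,\lambda)$ with $\pi(l)\in P_m\setminus P_j$. Induction gives $\phi(w)\subseteq\pi^{-1}(\psi(w))$ for $w\in\Sigma^+$.

Any $s\in\phi(t_m)$ lies in $L$, so $s=xt_j$ with $\pi(x)\in P_j$. The added contexts force $P_m\subseteq P_j$. Thus $\pi^{-1}(P_m)\phi(t_m)\subseteq L$. For nonempty $w$ with $\pi(w)\in P_m$, it follows that $\phi(wt_m)\subseteq\mathrm{cl}(\phi(w)\phi(t_m))\subseteq L$. ∎

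We regard $G$ as an undirected graph with edges joining $g$ to $g\pi(a)$ for $a\in\Sigma$. Left multiplication preserves this graph. Write $d$ for distance and $B_r$ for the ball of radius $r$ about $1$, so that $SB_r$ is the $r$-neighbourhood of $S$.

A *walk* may use edges in either direction, while a *path* is spelled by a string. Fix $\kappa\geq 1$ such that each $\pi(a)^{-1}$ is the value of a string of length at most $\kappa$. Every walk is then *shadowed* by a path with the same endpoints that stays within $\kappa$ of it.

**Definition 3.** *A component of the graph $G\setminus HB_r$ is deep if it lies in no $HB_s$. A subgroup $H$ separates $G$, or has codimension one, if for some $r$ there are at least two deep components.*

If some subgroup separates $G$, then $G$ acts on a CAT(0) cube complex with unbounded orbits [7] and does not have property (T) [8].

**Lemma 2.** *Suppose that $H$ has infinite index and does not separate $G$. For each $r$, the graph $G\setminus HB_r$ has exactly one deep component $D$. Moreover $HD=D$, and $G\setminus D\subseteq HB_s$ for some $s$.*

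*Proof.* Every component meets $HB_{r+1}$, so there are finitely many $H$-orbits of components. Those that are not deep therefore lie in a single $HB_s$, where we take $s\geq r$. Since the index is infinite, $HB_s\ne G$, and a deep component exists. It is unique by hypothesis, and hence invariant. ∎

## 4 Concepts as closed sets

**Definition 4.** *A language over $G$ is Noetherian if every set of contexts has a finite subset that jointly accepts the same strings of $\Sigma^*$. Equivalently, intersections of features satisfy the descending chain condition.*

This holds whenever the concept lattice has finite height, as it does in Example 1. By Hilbert's basis theorem, it also holds when $G$ is a group of matrices over a field and the $P_m$ are defined by polynomial equations.

In this section and the next, $L$ is Noetherian. Declare the finite unions of intersections of features to be *closed*. By a standard application of König's lemma, they too satisfy the descending chain condition. They form a Noetherian topology on $G$, in which left and right translations are homeomorphisms.

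We recall some elementary facts about such spaces. Every closed set is a finite union of irreducible components, and only finitely many sets are both open and closed. Each irreducible closed set has an ordinal *rank*: the least ordinal greater than the ranks of its proper irreducible closed subsets. The rank of a nonempty closed set is the greatest rank of an irreducible component. Translation preserves rank, and an irreducible closed subset of full rank is an irreducible component.

For irreducible $Y$, "almost all $y\in Y$" means all $y$ outside a proper closed subset of $Y$. Finitely many conditions that each hold for almost all $y$ also hold together for almost all $y$.

Call a set *thin* if it is nowhere dense. Finite unions and translates of thin sets are thin, and $G$ is not thin. In particular, a thin subgroup has infinite index. For closed $X$, the set $\mathrm{bd}(X)=X\setminus\mathrm{int}(X)$ is closed and thin.

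The first lemma extracts a single tree from the intersection over all bracketings.

**Lemma 3.** *Let $\mathcal X$ be adequate, and put $T=\bigcup_{X\in\mathcal X}\mathrm{bd}(X)$. Every nonempty $w$ with $\pi(w)\in\mathrm{bd}(P_m)$ has a binary bracketing in which every constituent has its value in $T$.*

*Proof.* Call $u$ critical if $\pi(u)\notin\mathrm{int}\,\psi(u)$. By adequacy, $w$ is critical. A critical $u$ has a conjunct $X$ with $\pi(u)\notin\mathrm{int}(X)$, so $\pi(u)\in T$. If $|u|>1$, then $u=u_1u_2$ with $\psi(u_1)\psi(u_2)\subseteq X$. Both factors are critical. For instance, if $\pi(u_1)$ were interior to $\psi(u_1)$, translation by $\pi(u_2)$ would make $\pi(u)$ interior to $X$. ∎

The second lemma shows that if subgroups cannot cut the group apart, then neither can thin sets. Its proof is in the spirit of Cornulier's use of property FW on Noetherian spaces [9].

**Lemma 4.** *Suppose that no subgroup separates $G$. For every thin $W$, some component of the graph $G\setminus W$ has thin complement in $G$.*

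*Proof.* For a colouring $\chi$ of $G$ by any set of colours, let $S(\chi)$ be the closure of the set of vertices with a neighbour of another colour. We prove that if $S(\chi)$ is thin, then $\chi$ is constant outside a thin set. The lemma follows by giving each component of $G\setminus W$ its own colour and giving $W$ a further colour.

If $S=S(\chi)$ is empty, then $\chi$ is constant. Otherwise we use induction on the rank $\rho$ of $S$, and then on the number of its irreducible components of rank $\rho$. Let $Y$ be one of these, and put $H=\{h\mid Yh=Y\}$. Since $yH\subseteq Y$ for $y\in Y$, the subgroup $H$ is thin.

If $Yg\subseteq S$, then $Yg$ is an irreducible component of $S$. The elements $g$ with this property thus form finitely many cosets $Hg$, and lie in some $HB_r$. Let $D$ be the deep component of $G\setminus HB_r$, and fix $e\in D$. For each $g\in D$, almost all $y\in Y$ have $yg\notin S$. Applying this along a walk in $D$ gives

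$$\chi(yg)=\chi(ye)\quad\text{for almost all }y\in Y\qquad(g\in D).\tag{1}$$

By Lemma 2, $G\setminus D$ is a finite union of distinct cosets $Hg_1,\dots,Hg_n$. Define $\chi'(yg_i)=\chi(ye)$ for $y\in Y$, using the least $i$ where there is a choice. Put $\chi'=\chi$ elsewhere. The two colourings differ only on a thin set. We claim that

$$\chi'(yg)=\chi(ye)\quad\text{for almost all }y\in Y\qquad(g\in G).\tag{2}$$

Distinct translates of $Y$ meet in a proper closed subset of each. If $g\in D$, then $Yg$ differs from every $Yg_i$, so (2) follows from (1). If $g=hg_i$ with $h\in H$, then $\chi'(yg)=\chi(yhe)$ for almost all $y$. Since $he\in D$, we can again apply (1).

The vertices with a neighbour of another $\chi'$-colour lie in the union of $S$ and finitely many translates $Yg$. By (2), those in any one translate, including $Y$ itself, lie in a proper closed subset of it. So $S(\chi')$ is thin, and is covered by the other irreducible components of $S$ together with finitely many closed sets of rank below $\rho$. The induction hypothesis applies to $\chi'$. ∎

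## 5 Separating subgroups

**Theorem 1.** *Let $L$ be a Noetherian language over a finitely generated group $G$. If $L\in\mathcal L$ and $L$ is not regular, then some subgroup separates $G$. In particular, $G$ does not have property (T).*

Muller and Schupp rule out one-ended groups by building a loop that has no triangulation with short diagonals. Our diagonals lie in the set $T$ of Lemma 3, which may be infinite. We regain control by making the value of the whole string a generic point of a largest irreducible component of $T$.

*Proof.* Suppose that no subgroup separates $G$. Take $\mathcal X$ from Lemma 1 and $T$ from Lemma 3. If $T$ were empty, every $P_m$ would be open and closed. There would then be finitely many features, and $L$ would be regular. So $T\ne\emptyset$.

Let $Y_1,\dots,Y_\nu$ be the irreducible components of $T$ of greatest rank. Each is a translate of an irreducible component of some $\mathrm{bd}(P_m)$. Since $\mathrm{bd}(P_m)\subseteq T$, one of them, say $Y$, is contained in some $\mathrm{bd}(P_m)$. Put

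$$H=\{a\mid aY=Y\},\qquad K=\{b\mid Yb=Y\},\qquad K_i=\{b\mid Y_ib=Y_i\}.$$

These subgroups are thin, so Lemma 2 applies to them. Call $d(H,a)$ the *height* of $a$.

*Matched pairs.* Call $(a,b)$ *matched* if $a^{-1}Yb\subseteq T$, which means that $a^{-1}Yb$ is one of the $Y_i$. The pair $(1,1)$ is matched. For every $r$ there is an $r^*$ such that, for matched pairs $(a,b)$ and $(a',b')$,

$$d(a,a')\le r\Rightarrow b'\in KbB_{r^*},\qquad d(b,b')\le r\Rightarrow a'\in HaB_{r^*}.\tag{3}$$

Indeed, $u=a^{-1}a'$ and $v=b^{-1}b'$ satisfy $u^{-1}Y_iv=Y_j$, where $Y_i=a^{-1}Yb$ and $Y_j=a'^{-1}Yb'$. There are finitely many triples $(i,j,u)$ with $u\in B_r$. For each one that has a solution $v$, fix a solution $v_0$. Then $Yb'=Ybv_0$, so $b'\in Kbv_0$. The second implication is symmetric.

We now choose constants. Let $\ell=0^*$ and $r=\ell+4\kappa$. By Lemma 2, choose $s$ such that, for every $i$, any two points outside $K_iB_s$ are joined by a walk outside $K_iB_{r^*+\kappa}$. Let $n=s^*$ and $W=B_{n+2\kappa}T$. By Lemma 4, the graph $G\setminus WB_\kappa$ has a component $\Omega$ with thin complement.

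*The beginning of the path.* Let $D$ be the deep component of $G\setminus HB_{n+\ell+\kappa}$. Its complement is thin, so there is a point $a^\circ\in D\cap\Omega$. Choose $z\in D$ with $d(1,z)=d(H,z)$. Follow a geodesic from $1$ to $z$, and then a walk in $D$ to $a^\circ$. Let $\alpha$ be a path shadowing this walk.

The $j$th vertex of the geodesic has height $j$. Consequently the vertices of $\alpha$ of height at most $n$ lie in $B_{n+2\kappa}$. Call the set of vertices of $\alpha$ with height in $(n,n+\ell]$ the *window*. It has diameter at most $r$.

*The end of the path.* Let $Q$ be the set of all $b$ such that $(a,b)$ is matched for some $a$ in the window. We claim that every point outside some thin set is joined to $1$ by a path that avoids $Q$.

This is clear if $Q$ is empty. Otherwise take $a_0$ in the window and $b_0$ with $a_0^{-1}Yb_0=Y_i$. By (3), $Q\subseteq Kb_0B_{r^*}$, and we have $Kb_0=b_0K_i$. If $1$ belonged to $Kb_0B_s$, then $a_0$ would be matched with an element of $B_s$. Comparing with $(1,1)$ in (3) would give $a_0$ height at most $n$, which is false. So $1$ lies outside the thin set $b_0K_iB_s$, and the choice of $s$ proves the claim.

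Let $W_1$ be the closure of $G\setminus\Omega$, and fix $y_0\in Y$. By the claim, there is a point $b^\circ\notin y_0^{-1}W_1$ and a path $\gamma$ from $b^\circ$ to $1$ that avoids $Q$.

*The middle of the path.* Almost all $y\in Y$ satisfy both of the following:

- $yb^\circ\notin W_1$;
- $a^{-1}yb\notin T$ for every unmatched pair with $a$ on $\alpha$ and $b$ on $\gamma$.

Fix such a $y$. The points $a^\circ$ and $yb^\circ$ lie in $\Omega$, so a path $\beta$ avoiding $W$ joins them.

*The contradiction.* The path $\alpha\,\beta\,(y\gamma)$ runs from $1$ to $y\in\mathrm{bd}(P_m)$. Write it as $x_0,\dots,x_N$, with $\beta$ occupying positions $p$ to $q$. Lemma 3 brackets it so that $x_i^{-1}x_j\in T$ for every constituent $[i,j]$.

Choose a shortest constituent $[i,j]$ such that $i\le p$, $j\ge q$, and $x_i$ has height at most $n$. The whole string is such a constituent. Since $x_p$ has height greater than $n$, we have $i<p$. We may also assume $p<q$: the graph $\Omega$ is infinite and connected, so $\beta$ can be chosen to have positive length. Thus $[i,j]$ splits at some position $h$.

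- If $h\ge q$, then $[i,h]$ contradicts minimality.
- If $p\le h<q$, then $x_h\in x_iT\subseteq W$, although $\beta$ avoids $W$.
- If $h<p$, put $b=y^{-1}x_j$, a vertex of $\gamma$. By the choice of $y$, both $(x_i,b)$ and $(x_h,b)$ are matched. By (3), $x_h$ has height at most $n+\ell$. By minimality its height exceeds $n$. So $x_h$ lies in the window and $b\in Q$, although $\gamma$ avoids $Q$.

Every case is impossible. ∎

## 6 Hyperbolic groups

Theorem 1 finds one separating subgroup. For hyperbolic groups with quasiconvex categories, we can find enough of them to build a proper cocompact action. Recall that a subgroup is *quasiconvex* if geodesics between its points stay uniformly close to it.

**Theorem 2.** *Let $G$ be an infinite hyperbolic group, with any finite generating alphabet. The following are equivalent.*

1. *There are quasiconvex subgroups $P_1,\dots,P_k$ such that $L(P_1,\dots,P_k)$ is in $\mathcal L$ and is not regular.*
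2. *There are quasiconvex subgroups $P_1,\dots,P_k$, with $P_1=\{1\}$, such that $L(P_1,\dots,P_k)\in\mathcal L$.*
3. *$G$ acts properly and cocompactly on a CAT(0) cube complex.*

The word problem of an infinite group is not regular, so (2) implies (1). We show that (1) implies (3) in Section 6.2, and that (3) implies (2) in Section 6.3.

From now on the $P_m$ are subgroups, and a *coset* means a set $Z=gP_m$. Its stabiliser is $G_Z=gP_mg^{-1}$. Given a path $x_0,\dots,x_N$, let $w_{ij}$ be the string from $x_i$ to $x_j$, and put

$$K_{ij}=x_i\,\psi(w_{ij})\,x_j^{-1}.$$

If $X=aP_mb$ is a conjunct of $w_{ij}$, then $Z=x_iaP_m=x_jb^{-1}P_m$ is a coset with $x_iXx_j^{-1}=G_Z$. So $K_{ij}$ is a subgroup: it is the intersection of the stabilisers of these cosets.

Topological terms in this section refer to the Gromov compactification $G\cup\partial G$. Write $\Lambda S$ for the set of boundary points at which $S\subseteq G$ accumulates. Thus $\Lambda Z=\Lambda G_Z$. We use the following standard facts.

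- **(H1)** If $H$ and $K$ are quasiconvex, so is $H\cap K$, and $\Lambda(H\cap K)=\Lambda H\cap\Lambda K$. The set $\Lambda H$ is empty or has at least two points. If $H$ has infinite index, every boundary point lies outside some $\Lambda(gH)$ [10, 11].
- **(H2)** For a sequence of distinct cosets of finitely many quasiconvex subgroups, the diameters of the limit sets tend to zero [10].
- **(H3)** The connected components of $\partial G$ correspond to the ends of $G$. A component $M$ with more than one point is the limit set of a one-ended quasiconvex subgroup [12]. It is locally connected and has no cut point [13, 14], so $M$ with any one point removed is path connected.

The *frontier* of $E\subseteq G$ is the set of its vertices that have a neighbour outside $E$. Let $E^\infty$ be the set of boundary points having a neighbourhood whose vertices all lie in $E$. This set is open. Geodesics between vertices near a boundary point stay near that point, which gives:

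- **(H4)** A connected subset of $\partial G$ that misses the limit set of the frontier of $E$ lies in $E^\infty$ or in $(G\setminus E)^\infty$. If $\xi\notin\Lambda Z$, then for every $r$ some component $C$ of $G\setminus ZB_r$ has $\xi\in C^\infty$.

### 6.1 Triangles

Assume that the $P_m$ are quasiconvex and that $\mathcal X$ is adequate. Say that a coset $Z$ *avoids* $\xi\in\partial G$ if $\xi\notin\Lambda Z$.

**Lemma 5.** *There is a constant $R$ with the following property. Suppose that a nonempty path $\alpha\beta\gamma$ begins and ends in a coset that avoids $\xi$. Then some coset avoiding $\xi$ passes within $R$ of each of $\alpha$, $\beta$ and $\gamma$.*

*Proof.* Let $Z$ be the given coset, and let $\beta$ occupy positions $p$ to $q$ of $x_0,\dots,x_N$. Adequacy gives $K_{0N}\subseteq G_Z$. Choose a shortest interval $[i,j]\supseteq[p,q]$ with $i<j$ and $\xi\notin\Lambda K_{ij}$. By (H1), some conjunct of $w_{ij}$ gives a coset $Z'$ avoiding $\xi$. Its distance from $x_i$ and $x_j$ is bounded in terms of $\mathcal X$. If $j=i+1$, we are done.

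Otherwise $K_{ih}K_{hj}\subseteq G_{Z'}$ for some $i<h<j$. Both factors lie in $G_{Z'}$, so minimality forces $p<h<q$. Since $\psi$ takes finitely many values, $\psi(w_{ih})$ contains an element $g$ of bounded length. Then $x_igx_h^{-1}\in G_{Z'}$, so $d(x_h,Z')=d(x_ig,Z')$ is bounded too. ∎

The next lemma uses the defining property of these grammars. Every category comes from the language, so the grammar must also parse the strings that witness its own categories.

**Lemma 6.** *Let $Z$ avoid $\xi$, and let $C$ be a component of $G\setminus ZB_r$. There is a coset $Z'$ avoiding $\xi$ such that $d(Z',C)\le R+\kappa$ and the frontier of $C$ lies in finitely many orbits of $G_Z\cap G_{Z'}$.*

*Proof.* Let $H$ be the stabiliser of $C$ in $G_Z$. The group $G_Z$ has finitely many orbits on $ZB_{r+1}$, and any of its elements that sends a vertex of $C$ into $C$ belongs to $H$. So $H$ has finitely many orbits on the frontier of $C$.

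Fix $x\in Z$ and $y\in C$, a path $\alpha$ from $x$ to $y$, and a path $\gamma$ from $y$ to $x$. Let $\mathcal Z$ be the finite set of cosets within $R$ of either path. If $Z_1,Z_2\in\mathcal Z$ and $Z_1$ has infinite $H$-orbit, then $\{h\in H\mid hZ_2=Z_1\}$ is empty or is a translate of a subgroup of infinite index in $H$. By Neumann's lemma [15], finitely many such sets cannot cover $H$. Choose $h\in H$ outside all of them.

Let $\beta$ shadow a walk in $C$ from $y$ to $hy$. The path $\alpha\,\beta\,(h\gamma)$ begins and ends in $Z$, so Lemma 5 gives a coset $Z'$ avoiding $\xi$ with $d(Z',C)\le R+\kappa$. Both $Z'$ and $h^{-1}Z'$ lie in $\mathcal Z$. By the choice of $h$, the $H$-orbit of $Z'$ is finite. Hence $H\cap G_{Z'}$ has finite index in $H$. ∎

### 6.2 From grammars to cube complexes

By the criterion of Bergeron and Wise [16, Theorem 1.4], statement (3) follows from this condition:

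> For all distinct $\xi,\eta\in\partial G$, there are a quasiconvex subgroup $J$ and a $J$-invariant set $E\subseteq G$ whose frontier consists of finitely many $J$-orbits, such that $\xi,\eta\notin\Lambda J$, $\xi\in E^\infty$ and $\eta\in(G\setminus E)^\infty$.

*Proof that (1) implies (3).* Lemma 1 gives an adequate family. If $\xi$ and $\eta$ lie in different connected components, they determine different ends, and we can take $J=\{1\}$. So suppose that both lie in a component $M=\Lambda G'$, with $G'$ one-ended and quasiconvex.

*Step 1: some coset $Z_0$ avoiding $\xi$ has $\Lambda Z_0\cap M\ne\emptyset$.* This step adapts the argument of [2]. Since the language is not regular, some $P_m$ has infinite index. By (H1), some coset $Z$ avoids $\xi$. Choose $r$ so that the subgraph $\Gamma$ on $G'B_r$ is connected and contains a point $x\in Z$. The group $G'$ acts cocompactly on $\Gamma$, which is one-ended.

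If a coset $Z'$ has $\Lambda Z'\cap M=\emptyset$, then $\Gamma\cap Z'B_{R+\kappa}$ is finite. The cosets within $R+\kappa$ of $\Gamma$ form finitely many $G'$-orbits. So these finite sets have diameter at most some $\delta$ in the metric of $\Gamma$.

Take a geodesic of $\Gamma$ of length $2n$ from $x$, with midpoint $z$ and endpoint $y$. For large $n$, one-endedness and cocompactness give a walk in $\Gamma$ from $y$ to $x$ that stays more than $2\delta$ from $z$. No set of diameter at most $\delta$ meets this walk and both halves of the geodesic. Apply Lemma 5 to paths shadowing these three walks. The resulting coset avoids $\xi$, and its limit set must meet $M$.

*Step 2: cosets closing in on $\xi$.* Put $r_0=R+\kappa$. Given $Z_j$ and $r_j$, let $C_j$ be the component of $G\setminus Z_jB_{r_j}$ with $\xi\in C_j^\infty$, and let $Z_{j+1}$ be given by Lemma 6. Choose $r_{j+1}\ge R+\kappa$ so that $Z_{j+1}B_{r_{j+1}}$ contains the frontier of $C_j$.

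The set $C_{j+1}$ is connected, meets $C_j$, and misses its frontier. Thus $C_{j+1}\subseteq C_j$. For $i\le j$ we obtain

$$d(Z_i,C_j)>R+\kappa\ge d(Z_{j+1},C_j),$$

so the cosets $Z_j$ are distinct.

Put $\Lambda_j=\Lambda Z_j\cap M$. The set $C_j^\infty\subseteq C_0^\infty$ contains $\xi$ and misses $\Lambda_0$. By (H4), every arc in $M$ from $\xi$ to $\Lambda_0$ meets $\Lambda_j$. In particular $\Lambda_j$ is nonempty, and by (H2) its diameter tends to zero.

Suppose that a subsequence of the $\Lambda_j$ converges to a point $\zeta\ne\xi$. By (H1), $\Lambda_0$ has a point other than $\zeta$. By (H3), an arc in $M\setminus\{\zeta\}$ joins it to $\xi$. This arc eventually misses the subsequence, which is impossible. By compactness, $\Lambda_j$ converges to $\xi$.

*Step 3: the separating set.* Choose $j_0$ such that $\eta\notin\Lambda_j$ for $j\ge j_0$. For these $j$, let $V_j$ be the connected component of $\eta$ in $M\setminus\Lambda_j$. An arc in $M\setminus\{\xi\}$ joins $\eta$ to $\Lambda_{j_0}$, so $V_j$ meets $\Lambda_{j_0}$ for large $j$. But $V_{j_0}$ does not. Hence $V_{j+1}\not\subseteq V_j$ for some $j\ge j_0$, and then $V_{j+1}$ contains a point $\zeta\in\Lambda_j$.

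Put $J=G_{Z_j}\cap G_{Z_{j+1}}$ and $E=JC_j$. The subgroup $J$ is quasiconvex. By Lemma 6, the frontier of $E$ consists of finitely many $J$-orbits. Since $\Lambda J\subseteq\Lambda Z_{j+1}$, the set $\Lambda J$ misses both $\xi$ and $V_{j+1}$.

We have $\xi\in E^\infty$. On the other hand, $E$ is disjoint from $Z_j$, so $\zeta\notin E^\infty$. By (H4), all of $V_{j+1}$ lies in $(G\setminus E)^\infty$, including $\eta$. ∎

### 6.3 From cube complexes to grammars

A *right-angled Artin group* $A$ is given by finitely many generators, with relations saying that certain pairs commute. Let $\mathrm{lk}(v)$ be the set of other generators that commute with the generator $v$. Let $A_{\mathrm{lk}(v)}$ be the subgroup they generate, and let $A_{-v}$ be generated by all generators except $v$. The retractions that delete generators show that

$$A_{\mathrm{lk}(v)}=\bigcap_{u\notin\mathrm{lk}(v)}A_{-u},\qquad\bigcap_uA_{-u}=\{1\}.$$

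We combine these identities with the marking device of [1].

*Proof that (3) implies (2).* By Agol [17] and Haglund and Wise [18], a subgroup $G_0$ of finite index in $G$ embeds in some such $A$. Moreover it acts cocompactly on a convex subcomplex of the standard CAT(0) cube complex of $A$.

Call a set $U=zA_{-v}$ a *sheet*, and put $H_U=G_0\cap zA_{-v}z^{-1}$. Both groups in this intersection act cocompactly on convex subcomplexes. So $H_U$ acts cocompactly on the intersection of sufficiently large neighbourhoods of these subcomplexes, which is convex. Hence $H_U$ is quasiconvex in $G$.

Fix a $G_0$-equivariant map $\tau:G\to G_0$ with $\tau(1)=1$. It sends adjacent vertices to points at distance at most some $\delta\ge1$ in $A$. Say that $U$ is *visible* from $x\in G$ if it is within $\delta$ of $\tau(x)$. Such pairs $(x,U)$ form finitely many $G_0$-orbits.

Let the $P_m$ be $\{1\}$, $G$, and the subgroups $x^{-1}H_Ux$ with $U$ visible from $x$. Let $\mathcal X$ consist of the features $x^{-1}H_Ux'$ with $U$ visible from both $x$ and $x'$. Such a feature depends only on the orbits of $(x,U)$ and $(x',U)$, so both families are finite. By Lemma 1, it suffices to prove adequacy.

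For a path $x_0,\dots,x_N$, put $K_{ii}=\{1\}$. Write $[U;i,j]$ if $U$ is visible from $x_i$ and $x_j$, and $K_{ij}\subseteq H_U$. The definition of $\psi$ gives two rules:

- (a) $[U;i,j]$ holds if $i\le j\le i+1$ and $U$ is visible from both points.
- (b) For $i\le h\le j$, $[U;i,h]$ and $[U;h,j]$ imply $[U;i,j]$.

Let $\pi(w)\in x^{-1}H_Ux$ with $U$ visible from $x$, and start the path of $w$ at $x_0=x$. Then $U$ is also visible from $x_N$. Take a walk $z_0,z_1,\dots$ in $A$ that starts in $U$, visits $\tau(x_0),\dots,\tau(x_N)$ in turn, and ends in $U$. Allowing pauses, we can give each leg between $1$ and $\delta$ steps. Let $\sigma(s)$ be the index of the last of these visits made by time $s$, or $0$ if there is none. Then $\sigma$ increases by at most one at each step, and $z_s$ is within $\delta$ of $\tau(x_{\sigma(s')})$ whenever $|s-s'|\le1$.

We claim that if $s\le t$ and $z_s,z_t$ lie in a sheet $U'$, then $[U';\sigma(s),\sigma(t)]$. We use induction on $t-s$. Rule (a) covers $t-s\le1$, and rule (b) covers the case where an intermediate point lies in $U'$.

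In the remaining case, write $U'=z_sA_{-v}$. The group $A$ is an HNN extension of $A_{-v}$ whose stable letter $v$ centralises $A_{\mathrm{lk}(v)}$. In its Bass–Serre tree, the walk leaves the vertex $U'$ and first returns along the same edge. Therefore

$$z_{s+1}=z_sv^{\pm1},\qquad z_{s+1}^{-1}z_{t-1}\in A_{\mathrm{lk}(v)}.$$

For each $u\notin\mathrm{lk}(v)$, including $u=v$, the sheet $U_u=z_{s+1}A_{-u}$ thus contains $z_{t-1}$. Induction and rules (a) and (b) give $[U_u;\sigma(s),\sigma(t)]$. Intersecting over $u$, we get

$$K_{\sigma(s)\sigma(t)}\subseteq G_0\cap z_{s+1}A_{\mathrm{lk}(v)}z_{s+1}^{-1}=G_0\cap z_sA_{\mathrm{lk}(v)}z_s^{-1}\subseteq H_{U'}.$$

This proves the claim. Applied to the whole walk, it gives $K_{0N}\subseteq H_U$, that is, $\psi(w)\subseteq x^{-1}H_Ux$. If $\pi(w)=1$, apply this with $x=1$ to every sheet $A_{-u}$ to get $\psi(w)=\{1\}$. Adequacy for $P_m=G$ is automatic. ∎

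## 7 Limits of the representation

In Example 1, two linear conditions make MIX part of a language in $\mathcal L$. No algebraic conditions can do the same for the word problem of $SL_3(\mathbb Z)$.

**Corollary 1.** *Let $G$ be a finitely generated matrix group with property (T), such as $SL_3(\mathbb Z)$. If $P_1,\dots,P_k$ are defined by polynomial equations in the matrix entries and $L(P_1,\dots,P_k)\in\mathcal L$, then this language is regular.*

*Proof.* The language is Noetherian, so Theorem 1 applies. ∎

These languages are recognised simply by multiplying matrices. The obstruction therefore comes from their geometry, and it persists however many contexts a learner tries.

Theorem 2 also has a reading in terms of dependencies. The word problem of a right-angled Artin group is a two-sided Dyck language in which specified pairs of bracket types may cross, while all others must nest. By Theorem 2 and [17, 18], a hyperbolic group satisfying (1) has a subgroup of finite index inside such a group. Its word problem thus reduces to one of these bracket languages by a deterministic finite state transducer. Nothing in the definition of $\mathcal L$ mentions bracket types or rules for crossing, yet in this setting it forces them to exist.

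The resulting boundary differs from that of the mildly context sensitive formalisms. Fundamental groups of closed hyperbolic 3-manifolds satisfy (3) [16], but their word problems are not multiple context free [6].

Lattice grammars are closely related to conjunctive grammars [19], which have also been studied in distributional learning [20]. Our proofs give no lower bound for conjunctive grammars in general, since they use the fact that categories are intersections of quotients of the language. Nor do they cover learners that define categories by more general expressions in those quotients [21].

## 8 Conclusion

We have shown that a grammar made from contexts can impose a geometry on its language. For Noetherian languages over a group, any non-regular member of $\mathcal L$ requires a separating subgroup. For infinite hyperbolic groups with quasiconvex subgroups as categories, the exact requirement is a proper cocompact action on a CAT(0) cube complex.

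Two questions remain open. We do not know whether Theorem 1 holds without the chain condition. We also do not know whether an arbitrary finitely generated group must act properly on a CAT(0) cube complex when its word problem is one of the marked parts of a Noetherian language in $\mathcal L$ over that group.
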